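# Short Proofs of Solvability and SCF Convergence for an Eigenvector-Dependent Nonlinear Eigenvalue Problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give short, self-contained proofs of the three general theorems of Cai, Zhang, Bai and Li on the problem $H(V)V=V\Lambda$. Here $H(V)$ is Hermitian and depends only on the column space of $V$, and $\Lambda$ carries its $k$ smallest eigenvalues. Suppose that $H$ is $\xi$-Lipschitz for the $\sin\Theta$ distance in a unitarily invariant norm, and that the gap after its $k$th eigenvalue is everywhere at least $\delta$. We show that $\delta>\xi$ gives existence and uniqueness. The original theorem needs $\delta>\xi+\xi_2$, where $\xi_2$ is a second Lipschitz constant. For the spectral norm, the new threshold is sharp. Global convergence of the self-consistent field (SCF) iteration follows when the gap bound $\delta>\xi$ holds only along the iterates. The local convergence theorem is recovered under its original hypotheses. All three proofs rest on one classical inequality, which is proved here in a few lines.

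**Keywords.** Nonlinear eigenvalue problem, self-consistent field iteration, eigenvalue gap, contraction

**AMS subject classifications.** 15A18, 65F15, 65H17, 47J10

## 1 Introduction

Let $1\le k<n$, and let $H$ assign an $n\times n$ Hermitian matrix to each $V\in\mathbb C^{n\times k}$ with $V^{\mathrm H}V=I_k$. We consider the eigenvector-dependent nonlinear eigenvalue problem (NEPv)

$$H(V)V=V\Lambda, \tag{1.1}$$

in which the eigenvalues of $\Lambda$ are required to be the $k$ smallest ones of $H(V)$. The case of the $k$ largest follows on replacing $H$ by $-H$. As in Cai, Zhang, Bai and Li [4], $H(V)$ is assumed to depend only on the projector $P=VV^{\mathrm H}$. We therefore write $H(P)$, and identify solutions that have the same projector.

Such problems occur in electronic structure calculations and in trace ratio optimization, and are usually solved by the self-consistent field (SCF) iteration. Its convergence for Hartree–Fock and Kohn–Sham models was studied in [5, 7, 8, 14]. The general theory in [4] consists of an existence and uniqueness theorem, a local convergence theorem and a global convergence theorem. Later work includes perturbation bounds [3], complementary solvability conditions from relative perturbation theory [12], and finer local rates obtained from Jacobians [13] or tangent-angle matrices [1]. We know of no shorter proofs of the three general theorems than those in [4].

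In the first part of this paper, we prove existence and uniqueness under a Lipschitz condition and a uniform gap condition. We keep the contraction strategy of [4], but change the estimate behind it. To compare the eigenspaces of two matrices $A$ and $B$, the proof in [4] bounds the mixed gap $\lambda_{k+1}(A)-\lambda_k(B)$ from below. This calls for Weyl's inequality and a second Lipschitz condition, and it uses up part of the gap. The step can be omitted, because

$$[\lambda_{k+1}(A)-\lambda_k(B)]+[\lambda_{k+1}(B)-\lambda_k(A)]=[\lambda_{k+1}(A)-\lambda_k(A)]+[\lambda_{k+1}(B)-\lambda_k(B)].$$

We add the two one-sided eigenspace estimates and never bound either mixed gap. The proof becomes shorter and the theorem stronger.

In the second part, we treat the SCF iteration. The same symmetric estimate gives global convergence when $H$ is Lipschitz and the gaps along the iterates stay uniformly above the Lipschitz constant. For local convergence, we compare $H(P)$ with its own compression to the solution subspace, whereas [4] compares it with the matrix at the solution. The residual is then exactly the quantity controlled by the hypothesis, and no error term has to be absorbed.

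The perturbation ideas involved are not new. Lemma 1 below is a form of the $\sin\Theta$ theorem of Davis and Kahan [6], and its proof is their norm argument written with projectors. Using it with a Rayleigh quotient is also classical [6, 11]. Lutzeyer and Walden [9, Theorem 3] apply the $\sin\Theta$ theorem in both directions and keep the larger mixed gap; Lemma 2 is an averaged version of that observation. Our contribution is the use of these two forms to shorten the theory of [4] and to weaken its gap conditions. No result of [4] is assumed. Beyond elementary linear algebra, we use only the norm inequality (2.1), Banach's fixed-point theorem and, in section 4, the min-max principle and continuity of eigenvalues.

Section 2 proves the two lemmas. Section 3 deals with existence and uniqueness, and section 4 with the SCF iteration. Section 5 gives an application, and section 6 concludes.

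**Notation.** The eigenvalues of a Hermitian matrix $A$ are $\lambda_1(A)\le\lambda_2(A)\le\cdots$, and $\operatorname{gap}(A)=\lambda_{k+1}(A)-\lambda_k(A)$. The column space of $X$ is $\mathcal R(X)$. The set of $n\times n$ orthogonal projectors of rank $k$ is $\mathcal P$. We call $P\in\mathcal P$ a *lower projector* of $A$ if $\mathcal R(P)$ is spanned by orthonormal eigenvectors for $\lambda_1(A),\dots,\lambda_k(A)$. It is unique if $\operatorname{gap}(A)>0$. We put $\gamma(P)=\operatorname{gap}(H(P))$, and $P_+$ denotes any lower projector of $H(P)$. Thus $P$ solves (1.1) exactly when it is a lower projector of $H(P)$. Everything below also holds over $\mathbb R$.

## 2 Preliminaries

**Unitarily invariant norm.** We fix a unitarily invariant norm $\|\cdot\|$. As in [4], it applies to matrices of all sizes and depends only on the nonzero singular values. Examples are the spectral norm $\|\cdot\|_2$ and the Frobenius norm $\|\cdot\|_{\mathrm F}$. Every such norm satisfies [2, 11]

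$$\|XYZ\|\le\|X\|_2\,\|Y\|\,\|Z\|_2. \tag{2.1}$$

**Angles between subspaces.** Let $P=UU^{\mathrm H}$ and $Q=VV^{\mathrm H}$ belong to $\mathcal P$, where $U$ and $V$ have orthonormal columns. The cosines of the canonical angles $\Theta(U,V)$ are the singular values of the square matrix $U^{\mathrm H}V$, so the angles are symmetric in $U$ and $V$. Since $V^{\mathrm H}(I-P)V=I_k-(U^{\mathrm H}V)^{\mathrm H}(U^{\mathrm H}V)$, their sines are the singular values of $(I-P)V$. Hence

$$d(P,Q):=\|(I-P)Q\|=\|\sin\Theta(U,V)\|=d(Q,P).$$

It is known that $d$ is a metric [10, 11], and this is quickly checked. The triangle inequality follows from (2.1) and

$$(I-P)R=(I-P)Q\cdot R+(I-P)\cdot(I-Q)R\qquad(R\in\mathcal P).$$

The identities

$$(I-P)Q=(Q-P)Q,\qquad P-Q=P(I-Q)-(I-P)Q \tag{2.2}$$

give $d(P,Q)\le\|P-Q\|\le2d(P,Q)$. As $\mathcal P$ is a closed and bounded set of matrices, $(\mathcal P,d)$ is a compact, hence complete, metric space. We write $d_2$ and $d_{\mathrm F}$ when the norm is the spectral or the Frobenius norm.

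**Perturbation of Hermitian matrices.** Neither of the following lemmas requires $A-B$ to be small or any gap to be positive.

**Lemma 1.** *Let $A$ and $B$ be Hermitian, and let $P$ be a lower projector of $A$. Let $Q\in\mathcal P$ commute with $B$, and let $\beta$ be the largest eigenvalue of $B$ on $\mathcal R(Q)$. Then*

$$[\lambda_{k+1}(A)-\beta]\,d(P,Q)\le\|(A-B)Q\|. \tag{2.3}$$

*Proof.* Adding the same multiple of $I$ to $A$ and $B$ changes neither side, so we may assume that both are positive definite. Then $\|A^{-1}(I-P)\|_2=1/\lambda_{k+1}(A)$ and $\|BQ\|_2=\beta$. Put $X=(I-P)Q$. Since $AP=PA$ and $BQ=QB$,

$$X=A^{-1}(I-P)\cdot AX,\qquad AX=(I-P)(A-B)Q+X\cdot BQ.$$

By (2.1),

$$\lambda_{k+1}(A)\|X\|\le\|AX\|\le\|(A-B)Q\|+\beta\|X\|. \qquad\square$$

**Lemma 2.** *If $P$ and $Q$ are lower projectors of the Hermitian matrices $A$ and $B$, respectively, then*

$$[\operatorname{gap}(A)+\operatorname{gap}(B)]\,d(P,Q)\le2\|A-B\|. \tag{2.4}$$

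*Proof.* Lemma 1 gives $[\lambda_{k+1}(A)-\lambda_k(B)]\,d(P,Q)\le\|A-B\|$. Exchange the roles of $A$ and $B$, and add the two inequalities. □

## 3 Existence and Uniqueness

**Theorem 1.** *Assume that there are constants $\delta>\xi\ge0$ such that*

$$\|H(P)-H(Q)\|\le\xi\,d(P,Q)\quad\text{for all }P,Q\in\mathcal P, \tag{3.1}$$

$$\gamma(P)\ge\delta\quad\text{for all }P\in\mathcal P. \tag{3.2}$$

*Then NEPv (1.1) has exactly one solution.*

**Remark 1.** (a) Theorem 1 of [4] assumes (3.1), (3.2), a further Lipschitz condition in the spectral norm with constant $\xi_2>0$, and $\delta>\xi+\xi_2$. It is therefore contained in the theorem above.

(b) For the spectral norm, $\delta>\xi$ cannot be relaxed to $\delta\ge\xi$. The two terms of $P-Q$ in (2.2) have orthogonal column spaces and orthogonal row spaces, so

$$\|P-Q\|_2=d_2(P,Q),\qquad\|P-Q\|_{\mathrm F}=\sqrt2\,d_{\mathrm F}(P,Q). \tag{3.3}$$

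Thus $H(P)=-P$ has $\delta=\xi=1$, and every $P$ is a solution. For $n=2k$, the function $H(P)=P$ also has $\delta=\xi=1$. It has no solution, because $P_+=I-P$.

*Proof of Theorem 1.* Lemma 2 and (3.1) give

$$[\gamma(P)+\gamma(Q)]\,d(P_+,Q_+)\le2\xi\,d(P,Q). \tag{3.4}$$

By (3.2), the map $P\mapsto P_+$ is single-valued, and by (3.4) it is a contraction of $(\mathcal P,d)$ with factor $\xi/\delta<1$. By Banach's theorem it has exactly one fixed point. Its fixed points are the solutions of (1.1). □

Inequality (3.4) uses only (3.1). We return to it in section 4.3.

## 4 SCF iteration and convergence analysis

### 4.1 SCF iteration

Starting from $V_0$, the SCF iteration takes the columns of $V_{i+1}$ to be orthonormal eigenvectors for the $k$ smallest eigenvalues of $H(V_i)$. In terms of $P_i=V_iV_i^{\mathrm H}$, it reads

$$P_{i+1}=(P_i)_+,\qquad i=0,1,2,\dots. \tag{4.1}$$

If the lower projector is not unique, any choice is allowed.

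### 4.2 Local convergence of SCF

Let $P_*=V_*V_*^{\mathrm H}$ be a solution of (1.1), and let $q\ge1$. Put $r(P_*)=0$ and

$$r(P)=\frac{\|(I-P_*)[H(P)-H(P_*)]P_*\|}{d(P,P_*)^q}\qquad(P\ne P_*).$$

The hypotheses and the theorem are those of [4, Theorem 2]:

- (A1) $\delta_*:=\gamma(P_*)>0$;
- (A2) $H$ is continuous at $P_*$;
- (A3) $\limsup_{P\to P_*}r(P)\le\chi$ for some constant $0\le\chi<\infty$.

**Theorem 2.** *Assume (A1)–(A3), and assume $\chi<\delta_*$ if $q=1$. If $d(P_0,P_*)$ is sufficiently small, then the iterates (4.1) converge to $P_*$, and there are numbers $\tau_i$ with*

$$d(P_{i+1},P_*)\le\tau_i\,d(P_i,P_*)^q\quad(i\ge0),\qquad\lim_{i\to\infty}\tau_i=\frac{\chi}{\delta_*}. \tag{4.2}$$

*For $q=1$, every $\tau_i$ is less than $1$, and the convergence is linear with asymptotic rate at most $\chi/\delta_*$. For $q>1$, it is of order at least $q$.*

*Proof.* Apply Lemma 1 to $A=H(P)$ and its lower projector $P_+$, with $Q=P_*$ and $B=P_*AP_*$. Since $H(P_*)$ commutes with $P_*$,

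$$(A-B)P_*=(I-P_*)H(P)P_*=(I-P_*)[H(P)-H(P_*)]P_*.$$

The lemma therefore gives

$$g(P)\,d(P_+,P_*)\le r(P)\,d(P,P_*)^q,\qquad g(P):=\lambda_{k+1}(H(P))-\lambda_k(V_*^{\mathrm H}H(P)V_*). \tag{4.3}$$

As $P\to P_*$, we have $g(P)\to g(P_*)=\delta_*>0$ by (A1) and (A2). Together with (A3), this yields

$$\tau(P):=\frac{\max\{\chi,r(P)\}}{g(P)}\longrightarrow\frac{\chi}{\delta_*}=\tau(P_*).$$

So $\tau(P)\,d(P,P_*)^{q-1}$ tends to $\chi/\delta_*<1$ if $q=1$, and to $0$ if $q>1$. Choose a ball about $P_*$ on which $g>0$ and this product is at most some $c<1$. On that ball, (4.3) gives

$$d(P_+,P_*)\le\tau(P)\,d(P,P_*)^q\le c\,d(P,P_*).$$

Iterates that start in the ball thus remain in it and converge to $P_*$. Take $\tau_i=\tau(P_i)$. For $q=1$, we have $\tau_i\le c<1$. □

**Remark 2.** The proof in [4] corresponds to the choice $B=H(P_*)$. Its residual involves $I-P_+$ where (A3) has $I-P_*$, and the difference must be estimated and moved to the left-hand side. With $B=P_*H(P)P_*$, this difference does not arise.

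### 4.3 Global convergence of SCF

**Theorem 3.** *Assume (3.1), and let the iterates (4.1) satisfy $\gamma(P_i)\ge\delta>\xi$ for all $i\ge1$. Then they converge to a solution $P_*$ of NEPv (1.1), and*

$$d(P_i,P_{i+1})\le\frac{\xi}{\delta}\,d(P_{i-1},P_i)\quad(i\ge2), \tag{4.4}$$

$$d(P_{i+1},P_*)\le\frac{\xi}{\delta}\,d(P_i,P_*)\quad(i\ge1). \tag{4.5}$$

*With $\varepsilon=\|H(P_0)-H(P_1)\|_2$, the first step satisfies*

$$(\delta-\varepsilon)\,d(P_1,P_2)\le\xi\,d(P_0,P_1). \tag{4.6}$$

*Proof.* Inequality (4.4) is (3.4) for the pair $P_{i-1},P_i$. It shows that the iterates form a Cauchy sequence; call its limit $P_*$. By (3.1), $\gamma$ is continuous, so $\gamma(P_*)\ge\delta$. Now (3.4) for the pair $P_i,P_*$ gives

$$d(P_{i+1},(P_*)_+)\le\frac{\xi}{\delta}\,d(P_i,P_*)\longrightarrow0.$$

Hence $(P_*)_+=P_*$, and (4.5) holds.

Finally, $H(P_0)$ lies between $H(P_1)-\varepsilon I$ and $H(P_1)+\varepsilon I$ in the semidefinite order. The min-max principle gives $\gamma(P_0)\ge\delta-2\varepsilon$, and (3.4) for the pair $P_0,P_1$ gives (4.6). □

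This contains all three parts of [4, Theorem 3]. There, (3.1) is assumed both for $\|\cdot\|$, with constant $\xi_{\mathrm{ui}}$, and for $\|\cdot\|_2$, with constant $\xi_2$. Put $\eta=d_2(P_0,P_1)\le1$, so that $\varepsilon\le\xi_2\eta$. Take either norm, and let $\xi$ be its constant. If $\delta>\xi+\xi_2\eta$, then (4.4) and (4.6) give

$$d(P_i,P_{i+1})\le\frac{\xi}{\delta-\xi_2\eta}\,d(P_{i-1},P_i)\quad\text{for all }i\ge1,$$

with a factor less than $1$. Part (b) of that theorem is this statement for the spectral norm, and part (c) is the statement for both norms. Part (a) assumes $\delta>\xi_{\mathrm{ui}}+\xi_2$ and has the factor $\xi_{\mathrm{ui}}/(\delta-\xi_2)$; it follows from $\eta\le1$.

## 5 Applications

The discretized Kohn–Sham problem of [4, section 5.1] is real and has the form

$$H(P)=H_0+\operatorname{Diag}\big(L^\dagger\rho+v(\rho)\big).$$

Here $\rho$ is the diagonal of $P$, $H_0$ is a constant symmetric matrix, $L^\dagger$ is the pseudoinverse of a discrete Laplacian, and $v$ is the exchange-correlation potential. Assume, as is done there, that $v$ is Lipschitz on the set of such diagonals, with constant $\sigma_2$ in the $\ell_\infty$ norm and $\sigma_{\mathrm F}$ in the $\ell_2$ norm.

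The diagonal of $P-Q$ has $\ell_\infty$ norm at most $\|P-Q\|_2$ and $\ell_2$ norm at most $\|P-Q\|_{\mathrm F}$. By (3.3), condition (3.1) holds in the spectral and Frobenius norms with

$$\xi_2=\|L^\dagger\|_\infty+\sigma_2,\qquad\xi_{\mathrm F}=\sqrt2\,(\|L^\dagger\|_2+\sigma_{\mathrm F}).$$

Suppose that $\gamma(P)>\min\{\xi_2,\xi_{\mathrm F}\}$ for all $P\in\mathcal P$. By compactness, we may take $\delta=\min_{\mathcal P}\gamma$ in Theorems 1 and 3. The problem then has a unique solution, and the SCF iteration converges to it from every starting point. The corresponding threshold in [4, Theorem 4] is $\xi_2+\min\{\xi_2,\xi_{\mathrm F}\}$, which is at least twice as large.

## 6 Concluding remarks

The three general theorems of [4] follow from the single inequality (2.3). Adding it to its mirror image gives existence, uniqueness and global convergence, under one Lipschitz condition and the appropriate uniform gap bound $\delta>\xi$. Applying it to a compression gives local convergence under (A1)–(A3), with $\chi<\delta_*$ when $q=1$.

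The uniform gap is still a restrictive hypothesis, and we have shown the threshold $\delta>\xi$ to be sharp only for the spectral norm. The local rate $\chi/\delta_*$ is that of [4]; for differentiable $H$, more precise rates are given in [1].
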